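# APPROXIMATING THE JOINT SPECTRAL RADIUS OF NONNEGATIVE MATRICES WITH INDEPENDENT ROWS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a set of nonnegative matrices whose rows are chosen independently from finite lists of total size $N$. We give a randomized algorithm that approximates its joint spectral radius within a factor $1+\epsilon$, together with a certifying norm, in $\tilde O(N\epsilon^{-2/3})$ operations on real numbers. The hidden factors are polylogarithmic in $N$, $1/\epsilon$, and the ratio between the largest and smallest nonzero entries. No irreducibility, spectral gap, or bound on the Perron vectors is assumed. The same method solves every explicitly given Markov decision process of size $N$ and discount factor $\gamma$ to high accuracy in $\tilde O(N(1-\gamma)^{-2/3})$ expected operations. To our knowledge, this is the first bound for general Markov decision processes that is nearly linear in the size and sublinear in the horizon $1/(1-\gamma)$.

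**Key words.** joint spectral radius, nonnegative matrices, independent row uncertainty, nearly linear time, Markov decision process, value iteration, Leontief model

**AMS subject classifications.** 15A18, 15B48, 68Q25, 90C25, 90C40

## 1. Introduction

Let $\mathcal M$ be a finite set of $n\times n$ matrices. The fastest exponential growth of the switching system $x_{k+1}=A_kx_k$, $A_k\in\mathcal M$, is measured by the *joint spectral radius* (JSR)

$$\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{A_1,\dots,A_k\in\mathcal M}\|A_k\cdots A_1\|^{1/k}.$$

This quantity is intractable in general. Blondel and Nesterov [4] found an important exception. Given finite nonempty sets $Q_i\subset R^n_+$, put

$$\mathcal M=\{A:\text{ the $i$th row of $A$ belongs to } Q_i,\ i=1,\dots,n\},\tag{1.1}$$

$$F_i(v)=\max_{a\in Q_i}\langle a,v\rangle,\qquad \sigma(F)=\inf\{\lambda:\ F(v)\le\lambda v\text{ for some }v>0\}.\tag{1.2}$$

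By [4, Theorem 2], applied to transposes,

$$\rho(\mathcal M)=\sigma(F)=\max_{A\in\mathcal M}\rho(A).\tag{1.3}$$

Hence convex optimization computes the JSR of these exponentially large sets in polynomial time. For an arbitrary finite set of nonnegative matrices, the same program gives the *joint row radius*, which exceeds the JSR by a factor of at most $\min\{n,|\mathcal M|\}$ [4, Theorem 1].

The intended applications, such as networks and input-output models, are large and sparse, so the degree of the polynomial matters. Nesterov and Protasov [18] developed the optimization approach further. The spectral simplex method [19], the greedy method [11], and iterations of power type [13] work well in practice. We know of no nearly linear worst-case bound for any of these methods, even at constant accuracy. For a single matrix, Ahmadinejad, Jambulapati, Saberi, and Sidford [1] obtained nearly linear time up to powers of the logarithm of a condition number of the Perron vectors. That logarithm can be of order $n$. For the max-times analogue, nearly linear time follows from the negative-weight shortest path algorithm of Bernstein, Nanongkai, and Wulff-Nilsen [3].

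A second obstacle is the dependence on the accuracy. It is best known in the affine version of (1.2), the discounted Markov decision process (MDP). With $n$ states, $m$ state-action pairs, and input size $N$, value iteration costs $\tilde O(N/(1-\gamma))$. Variance reduction gives $\tilde O(N+m(1-\gamma)^{-2})$ [15]. Interior-point methods depend only logarithmically on $1-\gamma$, but their bounds are at least quadratic in $n$ (see, e.g., [5]). Acceleration by momentum requires spectral assumptions [2, 14], and it is impossible in general for the class of first-order methods studied in [14].

In this paper we address both obstacles. We approximate the JSR of every set (1.1) within a factor $1+\epsilon$ in

$$\tilde O(N\epsilon^{-2/3})$$

operations (Theorem 2), and we solve every discounted MDP in

$$\tilde O\big(N(1-\gamma)^{-2/3}\big)$$

expected operations (Theorem 3). The algorithms are randomized. Arithmetic, comparisons, exponentials, and logarithms of real numbers have unit cost. We do not analyze bit complexity, and the logarithmic factors are large. Theorem 2 returns the value and a certifying norm, but not a matrix attaining the maximum in (1.3).

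The exponent $2/3$ comes from alternating two kinds of steps. Violations larger than $\epsilon^{2/3}$ are removed one coordinate at a time. This is cheap in total because these steps only increase the coordinates. The remaining violations are so small that a smoothed and damped global correction lies within reach of Newton's method. The key estimate (Lemma 1) gives a region of convergence in the maximum norm whose radius depends neither on the dimension nor on the conditioning of the Jacobian.

Several ingredients are borrowed. The global correction is a variant of the exponential method of multipliers [21]; running such a method at each state goes back at least to [12]. Charging work to monotone progress is standard for energy games [6]. Local Newton analyses for regularized MDPs and for matrix scaling appear in [7] and [10]. Linear systems are solved by the algorithms of [8, 9]. The recursion of section 3 follows the plan of [3], with overlapping pieces as in [17]. Here, however, distances are themselves values of control problems, and only distances *to* a given point are available. The exponent $2/3$ also occurs in [16], which counts matrix-vector products for matrix games and does not claim a better running time.

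Section 2 treats systems of inequalities that have a solution near the starting point. Section 3 removes this restriction for the JSR. Section 4 contains the applications.

*Notation.* Inequalities, products, powers, exponentials, and maxima of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. The *size* $N\ge2$ of a system is the total number of its variables, rows, and nonzero coefficients. A system has *bounded degree* if every row involves $O(1)$ variables and every variable is involved in $O(1)$ rows. A row of $Q_i$ is considered to involve the variable $i$.

## 2. Monotone inequalities with a nearby solution

For each $i=1,\dots,n$, let $Q_i$ be a finite, possibly empty, list of rows. To a row $a\in Q_i$ we attach a function of one of the two forms

$$f_a(x)=\ln\langle a,e^x\rangle\quad(a\ge0,\ a\neq0),\qquad f_a(x)=r_a+\langle p_a,x\rangle\quad(p_a\ge0,\ \langle p_a,\mathbf 1\rangle\le1).$$

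Both are convex and nondecreasing, and $f_a(x+t\mathbf 1)\le f_a(x)+t$ for $t\ge0$. Put $g_a(x)=f_a(x)-x_i$. A point is *feasible* if all $g_a$ are nonpositive there.

We are given $\epsilon\in(0,1]$, $R\ge1$, and a point $x^0$ such that

$$\text{some feasible point lies between } x^0 \text{ and } x^0+R\mathbf 1.\tag{2.1}$$

We are also given a set $I_0$ of indices such that every row violated at $x^0$ involves a variable from $I_0$. Define

$$\Lambda=\ln(1+\max_i|Q_i|)+2R+1,\qquad \tau=\min\{(\epsilon/2)^{1/3},1/\Lambda\},\qquad T=\lceil(\Lambda+1)/\tau^2\rceil,$$

$$\Psi_i(c)=\tau\ln\Big(1+\sum_{a\in Q_i}e^{c_a/\tau}\Big),\qquad \psi(t)=\tau t+\tau^2(1-e^{-t/\tau}).$$

The function $\psi$ is concave, with $\psi(0)=0$, $\psi'\ge\tau$, and $\psi(t)\le2\tau t$.

The method keeps a point $y$, a set $I$ of active indices, and accumulated violations $c_a$. For $z\in R^I$, extended by zero outside $I$, put

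$$\Phi_i(z)=\Psi_i\big(c+g(y+z)\big)-\Psi_i(c)-\psi(z_i),\qquad i\in I.\tag{2.2}$$

**Method.** Start with $y=x^0$, $I=I_0$, and $c=0$. For $t=1,\dots,T$, do the following.

- **(a)** While some $a\in Q_i$ has $g_a(y)>\tau^2$, or has $g_a(y)>\tau^3$ with $i\notin I$, set $y_i:=f_a(y)$ and add $i$ to $I$.
- **(b)** Find $z\in[-1,\tau]^I$ such that $0\le\Phi(z)\le(\tau/T)\mathbf 1$.
- **(c)** Set $x^t=y+z$. Add $g_a(x^t)$ to $c_a$ for all $a\in Q_i$, $i\in I$. Set $y:=\max\{y,x^t\}$.

Return $I$ and $\bar x=\frac1T\sum_{t=1}^Tx^t$.

Let us first explain how to perform step (b). Fix $z$. Let $q_a=\nabla f_a(y+z)$, and let $\pi_a$ be the partial derivatives of $\Psi_i$ at $c+g(y+z)$. Each of $q_a$ and $(\pi_a)_{a\in Q_i}$ is nonnegative with sum at most one. The matrix $J=J(z)=-\Phi'(z)$ acts by

$$(JE)_i=\sum_{j\in I}P_{ij}(E_i-E_j)+k_iE_i,\tag{2.3}$$

where

$$P_{ij}=\sum_{a\in Q_i}\pi_aq_{aj},\qquad k_i=\psi'(z_i)+\sum_{a\in Q_i}\pi_a\Big(1-\sum_{j\in I}q_{aj}\Big)\ge\tau .$$

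Thus $J$ has nonpositive off-diagonal entries and $J\mathbf 1\ge\tau\mathbf 1$. It follows that $J^{-1}\ge0$ and $\|J^{-1}\|_\infty\le1/\tau$. The same holds for averages of such matrices, so

$$\Phi(z)\ge\Phi(z')\quad\Longrightarrow\quad z\le z'.\tag{2.4}$$

By Hadamard's global inverse function theorem, $\Phi$ is a bijection of $R^I$. Its components are convex, and $\Phi_i$ is nondecreasing in $z_j$ for $j\ne i$.

**LEMMA 1.** *Let $0\le E\le(\tau/4)\mathbf 1$, and suppose that $r=\Phi(z)-\Phi(z+E)\ge0$. Then*

$$\tfrac12E\le J(z)^{-1}r\le E.$$

*Proof.* Convexity gives $r\le JE$, which proves the second inequality. Put

$$\Gamma_i=\sum_{j\in I}P_{ij}(E_i-E_j)^2+k_iE_i^2 .$$

We claim that

$$JE\le r+\Gamma/\tau.\tag{2.5}$$

Fix $i$ and define a random variable $X$ as follows. Choose $a\in Q_i$ with probability $\pi_a$, and then $j$ with probability $q_{aj}$, and let $X=E_j-E_i$. If no $a$ is chosen, let $X=0$. If $a$ is chosen but no $j$, let $X=-E_i$.

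Since $\tau\le1$, Jensen's inequality gives, for both forms of $f_a$,

$$\exp\big([g_a(y+z+E)-g_a(y+z)]/\tau\big)\le\mathbb E\,[e^{X/\tau}\mid a].$$

As $|X|\le\tau$, the first term of (2.2) therefore increases by at most

$$\tau\ln\mathbb E\,e^{X/\tau}\le\mathbb EX+\mathbb EX^2/\tau.$$

Moreover,

$$-\psi(z_i+E_i)+\psi(z_i)+\psi'(z_i)E_i\le\tfrac12e^{-z_i/\tau}E_i^2\le\psi'(z_i)E_i^2/\tau .$$

Adding these estimates proves (2.5).

From (2.3) we have the identity $J(E^2)=2E\cdot JE-\Gamma$. Hence

$$J\Big(E+\frac2\tau E^2\Big)\le\Big(\mathbf 1+\frac4\tau E\Big)\Big(r+\frac\Gamma\tau\Big)-\frac2\tau\Gamma\le2r.$$

Multiplying by $J^{-1}\ge0$ gives $E\le2J^{-1}r$. □

We use the following result of Cohen et al. ([9, Corollary 1.2], combined with the reduction for diagonally dominant systems in [8]). Suppose that $J$ has $\nu$ nonzero entries, nonpositive off-diagonal entries, and $J\mathbf 1\ge\tau\mathbf 1$. Then a vector $s$ with $\|Js-r\|_\infty\le\zeta\|r\|_\infty$ can be found with high probability in $\nu\log^{O(1)}(\nu\|J\|_\infty/(\tau\zeta))$ operations. The residual can be checked, so we repeat the solver until it succeeds.

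**LEMMA 2.** *Suppose that $g_a(y)\le\tau^2$ and $\Psi_i(c)\le\tau\Lambda$ for all $i\in I$ and $a\in Q_i$. Then step* (b) *can be performed with $O(\log^3(1/\tau))$ evaluations of $\Phi$ and $J$ and calls to this solver, with $\|J\|_\infty$ and $1/\zeta$ polynomial in $1/\tau$.*

*Proof.* Put $B=\ln(1+\Lambda/\tau)$, so that $\tau B\le\sqrt{\tau\Lambda}\le1$. Raising all active coordinates equally does not increase $g_a$ for $a\in Q_i$, $i\in I$. Therefore $\Phi_i(\tau\mathbf 1)\le\tau^2-\psi(\tau)\le0$. Since $\Psi_i\ge0$, we also have $\Phi_i(-\tau B\mathbf 1)\ge-\tau\Lambda-\psi(-\tau B)\ge0$. By (2.4), the zero $z^*$ of $\Phi$ lies in $[-\tau B,\tau]^I$. On this box, $\|J\|_\infty$ and $\|\Phi\|_\infty$ are $O(\Lambda)$.

We start at $z=-\tau B\mathbf 1$, only increase $z$, and maintain $\Phi(z)\ge0$. Let $\theta=1/(4B+4)$. A stage starting at $z$ has the target $b=(1-\theta)\Phi(z)$. Put $z'=\Phi^{-1}(b)$. By convexity, $\Phi(z+\theta(z^*-z))\le b$. Hence (2.4) gives

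$$0\le z'-z\le\theta(z^*-z)\le(\tau/4)\mathbf 1.$$

Keeping $b$ fixed, we take Newton steps. Find $s$ with $\|Js-(\Phi(z)-b)\|_\infty\le\tau\zeta$, and replace $z$ by $\max\{z,\ z+s-\zeta\mathbf 1\}$. Since $J(s-\zeta\mathbf 1)\le\Phi(z)-b$, convexity shows that both points in this maximum satisfy $\Phi\ge b$. So does the maximum itself, and thus it remains below $z'$. By Lemma 1, the new distance to $z'$ in the maximum norm is at most half the old one plus $2\zeta$.

After $O(\log(1/\zeta))$ steps we have $b\le\Phi(z)\le b+O(\Lambda\zeta)\mathbf 1$. Take for $\zeta$ a sufficiently high fixed power of $\tau$. Then $O(\theta^{-1}\log(1/\tau))$ stages suffice. □

We can now analyze the method.

**THEOREM 1.** *Under assumption* (2.1), *the method has the following properties.*

1. *We have $g_a(\bar x)\le\epsilon$ for all $a$, $\bar x\ge x^0-\mathbf 1$, and $\bar x=x^0$ outside $I$.*
2. *Every feasible $x^*\ge x^0$ satisfies $x^*\ge\bar x$, and $x_i^*\ge x_i^0+\tau^3$ for $i\in I\setminus I_0$.*
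3. *The expected number of operations is at most $N\epsilon^{-2/3}(R\log(N/\epsilon))^{O(1)}$. For a system of bounded degree, with direct access to the rows and to $x^0$, the leading factor $N$ can be replaced by the size reached by $I$.*

*Proof.* Fix a feasible $x^*\ge x^0$. We show by induction that $y\le x^*$ and $x^t\le x^*$. Step (a) preserves this, because $f_a(y)\le f_a(x^*)\le x_i^*$.

Suppose that $\mu=\max_j(x^t_j-x^*_j)$ is positive and attained at $i$. Then $z_i>0$, so $\Phi_i(z)\ge0$ gives $\Psi_i(c+g(x^t))>\Psi_i(c)$. Hence $g_a(x^t)>0$ for some $a\in Q_i$. But

$$f_a(x^t)\le f_a(x^*)+\mu\le x_i^*+\mu=x_i^t,$$

a contradiction. Since an index is raised by more than $\tau^3$ when it enters $I$, item 2 follows.

By (2.1), each $y_i$ increases by at most $R$ in total. In one round, $\Psi_i(c)$ increases by

$$\psi(z_i)+\Phi_i(z)\le2\tau\max\{z_i,0\}+\tau/T,$$

while step (c) increases $y_i$ by $\max\{z_i,0\}$. Consequently, at all times,

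$$c_a\le\Psi_i(c)\le\tau\ln(1+|Q_i|)+2\tau R+\tau\le\tau\Lambda .\tag{2.6}$$

In particular, Lemma 2 applies in every round.

Inequality (2.6) bounds the sum of $g_a(x^t)$ over the rounds in which $i$ is active. In any other round, $g_a(y)\le\tau^3$ after step (a), and so $g_a(x^t)\le\tau^3+\tau$. If $g_a(x^t)>\tau^3$, then $g_a(y)>\tau^3$ after step (c), and $i$ becomes active in the next round. Thus this happens at most once. By convexity,

$$g_a(\bar x)\le\frac{T\tau^3+\tau+\tau\Lambda}{T}\le2\tau^3\le\epsilon .$$

The rest of item 1 is immediate.

To implement step (a), maintain the sum inside each $f_a(y)$. When $y_j$ changes, update the rows containing $j$ and queue them for inspection. Each coordinate changes at most $1+R/\tau^2+T$ times. Steps (b) and (c) are performed $T$ times and use only rows involving $I$. With bounded degree, only $O(|I|)$ rows are ever inspected. Item 3 now follows from Lemma 2. □

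## 3. Sets with independent row uncertainty

With $v=e^x$, Theorem 1 applies to the system $F(v)\le\lambda v$. However, no small $R$ need exist.

*Example* 1. Let $A$ be the matrix of a directed cycle with $n/2$ consecutive weights $2$, followed by $n/2$ weights $1/2$. Then $\rho(A)=1$, but $\|A^k\|_\infty^{1/k}=2$ for all $k\le n/2$. Every $v>0$ with $Av\le\frac32v$ has two coordinates whose ratio is at least $(4/3)^{n/2}$.

We therefore cut the problem into overlapping pieces on which (2.1) holds with a small $R$, and glue their solutions together.

Maps of the form (1.2) are monotone, homogeneous, and subadditive. A *supersolution* of such a map $G$ is a vector $v\ge0$ with $G(v)\le v$. Sums and pointwise infima of supersolutions are supersolutions. We denote by $G^S$ the map obtained by keeping only the coordinates in $S$ and setting the others to zero. Zero rows are discarded when Theorem 1 is applied.

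Until the end of Lemma 7, $P$ is a map of bounded degree on $n\ge2$ coordinates, $0<\delta\le1$, and

$$P(\mathbf 1)\le e^{-\delta}\mathbf 1,\qquad\sigma(P)\le e^{-5\delta}.\tag{3.1}$$

With a sufficiently large absolute constant $c_0$, put

$$L=\lceil c_0\ln(n/\delta)\rceil,\qquad\vartheta=L^{-6},\qquad\eta=\vartheta\delta,\qquad R=L^7 .$$

In these lemmas $\tilde O$ hides powers of $L$, and operation counts are in expectation.

The first lemma plays the role of Dijkstra's algorithm.

**LEMMA 3.** *Let $G$ have bounded degree and at most $n$ coordinates, with $G(\mathbf 1)\le\mathbf 1$. Let $b\ge0$, $\beta_0=\|b\|_\infty$, and $K>0$. In $\tilde O(\delta^{-2/3}(|\operatorname{supp}b|+|\operatorname{supp}v|))$ operations we can find $v\ge0$ such that*

1. *$b+e^{-3\eta}G(v)\le v+\beta_0e^{-K}\mathbf 1$;*
2. *$v\le e^{L(1+2K/R)}U$ for every supersolution $U\ge b$ of $G$;*
3. *every nonzero coordinate of $v$ is at least $\beta_0e^{-K-R-1}$.*

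*Proof.* Put $G'=e^{-2\eta}G$. We maintain a set $Z$ of frozen indices and vectors $v,r\ge0$ with

$$b+G'(v)\le v+r.\tag{3.2}$$

Initially $Z=\emptyset$, $v=0$, and $r=b$. As long as $\beta=\max_{i\notin Z}r_i$ exceeds $\beta_0e^{-K}$, perform the following phase.

Put $\theta=\beta e^{-R}$ and $I_0=\{i\notin Z:r_i\ge\theta\}$. Let $e^{x^0}$ equal $2er/\eta$ on $I_0$ and $\theta$ at the other unfrozen indices. Apply Theorem 1, with accuracy $\eta$, to the system $G(e^x)\le e^x$ restricted to the unfrozen indices. The constant $2e\beta/\eta$ is a supersolution, so (2.1) holds with range $O(R)$. Let $w=e^{\bar x}$ on $I$ and $w=0$ elsewhere. On $I$ we have

$$\theta/e\le w\le2e\beta/\eta,\qquad r\mathbf 1_{I_0}+G'(w)\le(\eta/2+e^{-\eta})w\le w.$$

Outside $I\cup Z$ we have $G'(w)\le\theta$.

Add $w$ to $v$, set $r$ to zero on $I_0$, and add $G'(w)$ to $r$ outside $I$. Subadditivity preserves (3.2), and now $r\le2\theta$ outside $Z$. An index that first belongs to $I$ in phase $p$ is frozen after phase $p+1$. Thus it is active in at most two phases. Keeping the residuals in a heap, we obtain the operation count. Item 3 is clear.

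Let $i$ be a frozen index that was first active in phase $p$. The values $\beta$ decrease by a factor of at least $e^R/2$ per phase. Hence the final residual satisfies

$$r_i\le2\theta_{p+1}+\sum_{q\ge p+2}\frac{2e\beta_q}\eta\le\frac{24\,\theta_{p+1}}\eta\le\frac{48\,e^{-R}\theta_p}\eta\le\eta v_i .$$

So item 1 holds when we return $(1+\eta)v$.

Finally, suppose that $r\le cU$ at the start of a phase. Then $\theta\mathbf 1+(2ec/\eta)U$ is a supersolution above $e^{x^0}$. By item 2 of Theorem 1, it dominates $w$, and $\theta\tau^3\le(2ec/\eta)U_i$ on $I\setminus I_0$. On $I_0$ we have $\theta\le cU_i$. Since $\tau^{-3}\le(R/\eta)^{O(1)}$, we obtain $w\le\frac14e^LcU$, and the new residual is at most $e^LcU$. There are at most $1+2K/R$ phases, which gives item 2. □

Next we introduce a distance. For $j\in S$ and $t\le4$, let $H_t^S(\cdot,j)$ be the least supersolution of $e^{t\delta}P^S$ whose $j$th coordinate is at least one. It exists by (3.1), and $H^S_t(j,j)=1$. It is nondecreasing in $S$ and $t$, and it is at most one for $t\le1$. Every supersolution $v$ of $e^{t\delta}P^S$ satisfies $v_i\ge H^S_t(i,j)v_j$. In particular,

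$$H_t^S(i,j)\,H_t^S(j,k)\le H_t^S(i,k).\tag{3.3}$$

Hölder's inequality, applied to each row, gives

$$H^S_{(1-\alpha)t+\alpha t'}\le(H_t^S)^{1-\alpha}(H^S_{t'})^{\alpha},\qquad0<\alpha<1.\tag{3.4}$$

By (3.3), $d_S(i,j)=-\ln H_0^S(i,j)\in[0,\infty]$ satisfies the triangle inequality. Put $B_S(j,r)=\{i\in S:d_S(i,j)\le r\}$.

We say that $S$ has *width at most* $\kappa$ if $H_4^S\le e^\kappa$. This property passes to subsets. In Lemmas 4–6 we fix $\kappa\ge L^{13}$ and put

$$\omega=\kappa/L^5,\qquad\Delta=L^2\omega .$$

Then $R\le\omega/100$ and $n\le e^{\omega/100}$. For $K\le5\kappa$, the factor in item 2 of Lemma 3 is at most $e^{\omega/100}$.

**LEMMA 4.** *Given $j\in V$ and $0\le r\le\kappa/2$, we can find sets*

$$B_V(j,r)\subseteq C\subseteq C^+\subseteq B_V(j,r+\Delta),\qquad|C^+|\le(1+1/L)|C|,$$

*such that $d_V(i,i')\ge\omega$ for $i\in V\setminus C^+$ and $i'\in C$. The cost is $\tilde O(\delta^{-2/3}|C^+|)$. Given a budget $s$, within $\tilde O(\delta^{-2/3}(s+1))$ operations we either finish or learn that $|C^+|>s$.*

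*Proof.* For $r'\le\kappa$, apply Lemma 3 to $P^V$, with $b$ the $j$th coordinate vector and $K=r'+\omega/4$. We claim that

$$B_V(j,r')\subseteq\operatorname{supp}v\subseteq B_V(j,r'+\omega).\tag{3.5}$$

The second inclusion follows from items 2 and 3 with $U=H_0^V(\cdot,j)$. For the first, item 1 and (3.1) show that $v+(2/\delta)e^{-K}\mathbf 1$ is a supersolution of $e^{-3\eta}P^V$ above $b$. Its $i$th coordinate is therefore at least $H^V_{-3\vartheta}(i,j)$. By (3.4) and $H_1^V\le1$, this is at least $e^{-(1+3\vartheta)d_V(i,j)}$. If $d_V(i,j)\le r'$, the last number exceeds $(2/\delta)e^{-K}$, so $v_i>0$.

Compute these supports $C_k$ for $r'=r+2k\omega$, $k=0,1,\dots$. They are nested. Stop at the first $k$ with $|C_{k+1}|\le(1+1/L)|C_k|$; then $k\le2L\ln n$. Take $C=C_k$ and $C^+=C_{k+1}$. The separation follows from (3.5) and the triangle inequality. Every index that becomes active belongs to $C^+$, which gives the cost bounds. □

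We call $(S',S'')$ a *split* of $S=S'\cup S''$ if

$$H_0^S(i,j)\le ne^{-\omega}\qquad\text{for all } i\in S\setminus S',\ j\in S\setminus S''.$$

Empty parts are allowed.

**LEMMA 5.** *Let $s=|S|\ge1$. In $\tilde O(s\delta^{-2/3})$ operations, with failure probability $e^{-\Omega(L)}$, we can find a split $(S_1,V)$ of $S$ and a split $(S_2,S_3)$ of $V$ with*

$$|S_1|+|S_2|+|S_3|\le(1+2/L)s.$$

*Each $S_k$ either has at most $0.9s$ elements or is identified as having width at most $\kappa/2$.*

*Proof.* Put $q=\lceil\log_2s\rceil+1$, $r_k=(q-k)\Delta$, and $b_k=\min\{0.7s,\ 4qs/2^k\}$. Start with $V=S$.

A *pass* consists of stages $k=0,\dots,q$. In stage $k$, draw $2^kL$ indices uniformly from $S$, one after another. For each drawn $j$ that is still in $V$, apply Lemma 4 in $V$ with radius $r_k$ and budget $b_k$. If $|C^+|\le b_k$, delete $C$ from $V$. Perform $q$ passes, but stop as soon as $|V|\le0.9s$. Each stage costs $\tilde O(s\delta^{-2/3})$.

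Let $S_1$ be the union of the sets $C^+$ corresponding to deletions. Then $|S\setminus V|\le0.8s$ and

$$|S_1|\le(1+1/L)|S\setminus V|\le0.9s.$$

To see that $(S_1,V)$ is a split, let $V_j$ be the current set just before $j$ was deleted. Put $\phi=\sum_{j\in S\setminus V}H_0^{V_j}(\cdot,j)$, extending each term by zero. Then $P^S(\phi)\le\phi$ on $V$, and $\phi\ge1$ on $S\setminus V$. Thus $\min\{\mathbf 1,\phi\}$ is a supersolution of $P^S$ that equals one on $S\setminus V$. Outside $S_1$ it is at most $ne^{-\omega}$, as required.

If we stopped early, take $S_2=V$ and $S_3=\emptyset$. Assume from now on that $|V|>0.9s$. Put $D=qr_{-1}\le\kappa/L$. We claim that

$$|B_S(j,D)|>0.7s\qquad\text{for every } j\in V.\tag{3.6}$$

Let $X_0=S$ and $X_p=\{j:|B_S(j,pr_{-1})|\le0.7s\}$ for $p\ge1$. If $j\in X_p$, then $B_S(j,r_{-1})\subseteq X_{p-1}$ by the triangle inequality. Let $\nu=|X_{p-1}\cap V|$ at the start of pass $p$. At the start of stage $k$ of this pass, define

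$$Y_k=\{j\in X_p\cap V:\ |B_V(j,r_{k-1})|\le b_k\}.$$

Thus $Y_0=X_p\cap V$.

For a fixed $i\in V$, the set $\{j\in Y_k\cap V:d_V(i,j)\le r_k\}$ can only shrink during the stage. Drawing one of its current members deletes $i$. So the probability that $i$ survives while this set retains more than $s/2^k$ members is at most $e^{-L}$. Exclude these events for all indices, stages, and passes. Counting pairs at the end of stage $k$, we get

$$\sum_{j\in Y_k\cap V}|B_V(j,r_k)|\le\nu s/2^k .$$

These balls have at most $0.7s$ elements. Hence, for $k<q$, at most $\nu/(2q)$ surviving members of $Y_k$ fail to belong to $Y_{k+1}$. No member of $Y_q$ survives, because $s/2^q<1$ and $d_V(j,j)=0$. Therefore $|X_p\cap V|\le\nu/2$ after pass $p$. After $q$ passes, $X_q\cap V$ is empty, which is (3.6).

Each ball in (3.6) contains more than $0.6s$ elements of $V$. By averaging, some $i\in V$ satisfies $d_S(i,j)\le D$ for at least $0.6s$ indices $j$. Draw $L$ centers uniformly from $S$ and compute their supports (3.5) in $S$ with radius $D$. Choose $o\in V$ belonging to the largest number of them. By Hoeffding's inequality, except with probability $e^{-\Omega(L)}$, there are at least $0.4s$ indices $j$ with $d_S(o,j)\le D+\omega$. This set meets every ball in (3.6), so

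$$d_S(o,j)\le2D+\omega\qquad\text{for all } j\in V.$$

Apply Lemma 4 in $S$ with center $o$ and radius $D$. Put $S_2=C^+\cap V$ and $S_3=V\setminus C$. This is a split of $V$, its overlap has at most $s/L$ elements, and $|S_3|\le0.3s$. For $i,j\in S_2$, passing through $o$ gives $d_S(j,i)\le5D\le\kappa/2$. By (3.3),

$$H_4^{S_2}(i,j)\le H_4^S(i,j)\le1/H_4^S(j,i)\le1/H_0^S(j,i)\le e^{\kappa/2}.\qquad\square$$

**LEMMA 6.** *Let $(S_1,S_2)$ be a split of a set $S$ of width at most $\kappa$, and let $t\le2$. Suppose we know supersolutions $v^k$ of $e^{t\delta}P^{S_k}$, $k=1,2$, with coordinates in $[1,e^{2\kappa}]$. Then in $\tilde O(|S|\delta^{-2/3})$ operations we can find a supersolution of $\tilde P=e^{(t-3\vartheta)\delta}P^S$ with coordinates in $[1,e^\kappa]$.*

*Proof.* We use the alternating method of Schwarz. Start with $v=0$ and $r=2\cdot\mathbf 1$. A step on $S_k$ is as follows. Let $b$ be the restriction of $r$ to $S_k$. Apply Lemma 3 to the map $u\mapsto e^{t\delta}P^{S_k}(v^ku)/v^k$, with source $b/v^k$ and $K=5\kappa$. Multiplying the result by $v^k$, we get a vector $w$ supported in $S_k$ such that

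$$b+\tilde P(w)\le w+e^{-3\kappa}\|b\|_\infty\mathbf 1\quad\text{on } S_k.\tag{3.7}$$

Add $w$ to $v$, set $r$ to zero on $S_k$, and add $\tilde P(w)$ to $r$ outside $S_k$. This preserves the inequality $2\cdot\mathbf 1+\tilde P(v)\le v+r$, up to the accumulated error terms from (3.7).

The vector $U=\sum_jH_2^S(\cdot,j)b_j$ is a supersolution of $e^{t\delta}P^S$ above $b$. By Lemma 3, both $w$ and $\tilde P(w)$ are at most $e^{\omega/100}U$.

Put $\phi=\sum_jH_4^S(\cdot,j)$, whose coordinates lie in $[1,ne^\kappa]$, and define $\|r\|_*=\max_ir_i/\sqrt{\phi_i}$. Since $H_4^S(i,j)\le\phi_i/\phi_j$, inequality (3.4) gives

$$U_i/\sqrt{\phi_i}\le\|b\|_*\sum_{j\in\operatorname{supp}b}\sqrt{H_0^S(i,j)}.$$

Thus any step multiplies $\|r\|_*$ by at most $1+ne^{\omega/100}\le e^{\omega/30}$. After a step on $S_2$, the residual is supported in $S\setminus S_2\subseteq S_1$. A subsequent step on $S_1$ leaves it supported in $S\setminus S_1$. By the definition of a split, that step multiplies $\|r\|_*$ by at most $e^{\omega/100}n\sqrt{ne^{-\omega}}\le e^{-0.4\omega}$.

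Perform $3L^5$ such pairs of steps. Each pair contracts $\|r\|_*$ by $e^{-\omega/3}$ or better, so finally $\|r\|_*\le2e^{-\kappa}$ and $\|r\|_\infty\le1/2$. Throughout, all coordinates of $r$ and $w$ are at most $e^{2\kappa/3}$. Hence the errors from (3.7) total at most $1/2$, and $\|v\|_\infty\le e^\kappa$. We conclude that $\mathbf 1+\tilde P(v)\le v$. □

**LEMMA 7.** *Under assumption* (3.1), *an algorithm with $\tilde O(n\delta^{-2/3})$ operations finds, with probability at least $1/2$, a vector $v>0$ such that $P(v)\le e^{-3\delta/2}v$.*

*Proof.* We first bound the width of the full index set. By (3.1), monotone iteration from zero converges to a solution of $u=\mathbf 1+e^{4\delta}P(u)$. Choosing maximizing rows, we can write $u=(\mathrm{Id}-e^{4\delta}A)^{-1}\mathbf 1$ with $\rho(A)\le e^{-5\delta}$. The determinant of $\mathrm{Id}-e^{4\delta}A$ is at least $(\delta/2)^n$ in absolute value, and its minors are at most $(1+e^3)^n$. So $1\le u_i\le n(44/\delta)^n$, and the width is at most $nL$.

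We process pairs $(S,\kappa)$ recursively, starting with the full set and $\kappa=nL$. Empty sets are ignored.

If $\kappa\le L^{13}$, apply Theorem 1 to $e^{2\delta}P^S$ with $x^0=0$ and accuracy $\eta$. The supersolution $\sum_jH_2^S(\cdot,j)$ verifies (2.1) with range $\kappa+\ln n$. After multiplication by $e$, the output is a supersolution of $e^{(2-\vartheta)\delta}P^S$ with coordinates in $[1,ne^{\kappa+1}]$.

If $\kappa>L^{13}$, apply Lemma 5. Process $S_1,S_2,S_3$ recursively, halving $\kappa$ where that lemma permits. Then apply Lemma 6 twice, first to $V$ and then to $S$.

Each recursive call either multiplies $|S|$ by at most $0.9$ or halves $\kappa$. The depth is therefore at most $L$. The sets at any one depth have total size at most $(1+2/L)^Ln\le e^2n$. The final value of $t$ is at least $2-(6L+1)\vartheta\ge3/2$.

All applications of Lemma 5 succeed with probability at least $3/4$. Up to the first failure, the expected work is $\tilde O(n\delta^{-2/3})$. Stopping the algorithm after four times this bound loses at most a further $1/4$ in probability. □

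We are ready for the main result on the JSR. Let $W$ be the ratio between the largest and smallest nonzero entries of the rows. Now $\tilde O$ hides powers of $\log(NW/\epsilon)$.

**THEOREM 2.** *Let $\mathcal M$ be a set of the form* (1.1), *given by lists of total size $N$, and let $0<\epsilon\le1$. The equality $\rho(\mathcal M)=0$ can be tested in $O(N)$ operations. If $\rho(\mathcal M)>0$, a randomized algorithm with $\tilde O(N\epsilon^{-2/3})$ operations returns $\lambda$ and $v>0$ such that*

$$Av\le\lambda v\qquad\text{for all } A\in\mathcal M.$$

*In particular, $\rho(\mathcal M)\le\lambda$, as certified by the norm $\max_i|x_i|/v_i$. With probability at least $1-1/N$, we also have $\lambda\le(1+\epsilon)\rho(\mathcal M)$.*

*Proof.* Scale the nonzero entries to lie in $[1,W]$. Draw an arc $i\to j$ if $a_j>0$ for some $a\in Q_i$. If this graph is acyclic, then $\rho(\mathcal M)=0$. Otherwise a simple cycle is realized by one matrix of $\mathcal M$, and $\rho(\mathcal M)\ge1$.

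Next we reduce the degree. Compute $F$ by a layered circuit. Binary trees copy the variables, one layer multiplies by the coefficients, and further binary trees form the sums and the maxima. Insert identity gates so that the depth is uniformly $k=O(\log N)$, and identify the last layer with the first. The gates define a map $\hat F$ of the form (1.2), of bounded degree, on $O(N\log N)$ coordinates.

The map $\hat F$ shifts the layers cyclically, and $\hat F^k$ acts as $F$ on the first layer. By independence of the rows, $\|F^l(\mathbf 1)\|_\infty$ is the largest $\infty$-norm of a product of $l$ matrices from $\mathcal M$, and likewise for $\hat F$. So (1.3) gives $\sigma(\hat F)^k=\sigma(F)$.

We maintain $\alpha\le\ln\sigma(\hat F)$ and $v>0$ with $\hat F(v)\le e^\beta v$. Initially $\alpha=0$, $\beta=\ln(2W)$, and $v=\mathbf 1$. While $\beta-\alpha>k^{-1}\ln(1+\epsilon)$, put

$$\delta=\min\{1,(\beta-\alpha)/8\},\qquad P(u)=e^{-\beta-\delta}\hat F(vu)/v.$$

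The first condition of (3.1) holds. Run the algorithm of Lemma 7, with its operation limit, $O(\log(NW/\epsilon))$ times, and check each output directly.

If some output $u>0$ satisfies $P(u)\le e^{-3\delta/2}u$, replace $v$ by $vu$ and $\beta$ by $\beta-\delta/2$. Otherwise replace $\alpha$ by $\beta-4\delta$. The latter is wrong only if (3.1) holds and all the runs have failed.

The loop ends after $O(\log(kW/\epsilon))$ iterations, and $\delta=\Omega(\epsilon/k)$ throughout. Return $\lambda=e^{k\beta}$ and the restriction of $v$ to the first layer. □

By transposition, the JSR of a set with independent columns is approximated at the same cost. For sets without any independence, we can take for $Q_i$ the list of all $i$th rows and apply [4, Theorem 1].

**COROLLARY 1.** *Let $\mathcal M$ be an explicit finite list of nonnegative $n\times n$ matrices, of total size $N$. With probability at least $1-1/N$, its joint row radius can be approximated within a factor $1+\epsilon$ in $\tilde O(N\epsilon^{-2/3})$ operations. The resulting number $\lambda$ satisfies*

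$$\frac{\lambda}{(1+\epsilon)\min\{n,|\mathcal M|\}}\le\rho(\mathcal M)\le\lambda .$$

## 4. Applications

### 4.1. Discounted Markov decision processes

At state $i$, an action $a$ from a finite nonempty list $Q_i$ earns a reward $r_a\in[0,1]$ and leads to a state drawn from a given distribution $p_a$. For $0<\gamma<1$, the optimal value $u^*$ is the fixed point of the Bellman operator

$$\mathcal T_i(u)=\max_{a\in Q_i}\big(r_a+\gamma\langle p_a,u\rangle\big).$$

Here $N$ counts states, state-action pairs, and nonzero transition probabilities.

**THEOREM 3.** *For every such process and every $0<\epsilon\le1$, we can compute a vector $u$ with $\|u-u^*\|_\infty\le\epsilon$, and a deterministic stationary policy that is $\epsilon$-optimal from every state, in an expected number of operations at most*

$$N(1-\gamma)^{-2/3}\log^{O(1)}\frac{N}{(1-\gamma)\epsilon}.$$

*Proof.* Suppose that $0\le u^*-u\le D\mathbf 1$. Initially this holds with $u=0$ and $D=1/(1-\gamma)$. Apply Theorem 1 to

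$$f_a(x)=r_a/D+\gamma\langle p_a,x\rangle,\qquad x^0=u/D,$$

with accuracy $(1-\gamma)/2$. The point $u^*/D$ verifies (2.1) with range one. The vector $u'=D\bar x$ satisfies

$$u'\le u^*,\qquad\mathcal T(u')\le u'+\tfrac12(1-\gamma)D\mathbf 1.$$

Hence $\mathcal T(u'+\frac D2\mathbf 1)\le u'+\frac D2\mathbf 1$. Iterating $\mathcal T$ gives $u^*\le u'+\frac D2\mathbf 1$, so the error bound has been halved.

Repeat until $D\le(1-\gamma)\epsilon/2$. A greedy policy for $u$ is then $\epsilon$-optimal, since its loss is at most $2\gamma\|u-u^*\|_\infty/(1-\gamma)$ (see, e.g., [20]). □

For example, if $N=O(n)$ and the horizon is of order $n$, Theorem 3 gives $\tilde O(n^{5/3})$ operations. Value iteration and the bounds of [5, 15] are all at least quadratic in this case.

### 4.2. Leontief models and network design

In the uncertain Leontief model of [4], each row of the consumption matrix ranges over its own list of observed patterns. All the resulting economies are productive exactly when $\rho(\mathcal M)<1$. With high probability, Theorem 2 distinguishes $\rho(\mathcal M)\le1-\epsilon$ from $\rho(\mathcal M)\ge1$ in $\tilde O(N\epsilon^{-2/3})$ operations. In the first case it returns a single production plan $v>0$ whose net output $v-Av$ is positive in every scenario.

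Similarly, for nonnegative matrices $A$ and $B$, the network design problem

$$\max_{x\in\{0,1\}^n}\rho\big(A\operatorname{diag}(x)+B\operatorname{diag}(\mathbf 1-x)\big)$$

from [4] has independent columns. By (1.3) and Theorem 2, its optimal value can be approximated to any fixed relative accuracy in time nearly linear in $n$ and the number of nonzero entries of $A$ and $B$.

We do not know whether the exponent $2/3$ in Theorems 2 and 3 can be lowered while the dependence on $N$ remains nearly linear.
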